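# Projective Clustering by Reweighting at the Farthest Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a set of $n$ points in $\mathbb{R}^d$, let $k<n$ be a positive integer, and let $w^*$ be the least width (or diameter) with which $k$ strips, slabs, or cylinders can cover $S$. We give short, self-contained proofs of the three main results of Agarwal and Procopiuc on these problems, each with a better running time. (i) In the plane, $O(k\log k)$ strips of width at most $w^*$ covering $S$ can be found in $O(nk^2\log^2 n)$ expected time. (ii) In $\mathbb{R}^3$, $O(k\log k)$ slabs of width at most $w^*$ can be found in $O(nk^2\log^5 n)$ expected time. (iii) In $\mathbb{R}^d$, $O(k\log k)$ cylinders of diameter at most $6w^*$ can be found in $O(dnk^2\log^2 n)$ expected time; their number does not depend on $d$. The algorithms run on a randomized real RAM and always return a correct answer. They never guess or search for a width, and those for (i) and (iii) use only arrays.

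## 1 Introduction

**Problem statement and motivation.** In *projective clustering* one fits $k$ flats of a given dimension to a point set $S$, so that the largest distance from a point to its nearest flat is as small as possible. Fitting lines in the plane is the *$k$-line-center* problem, which amounts to covering $S$ by $k$ strips of least possible width $w^*$. Fitting planes in $\mathbb{R}^3$ or lines in $\mathbb{R}^d$ amounts to covering by slabs or cylinders. It is NP-hard even to decide whether $w^*=0$ in the plane [15], so it is natural to allow somewhat more than $k$ flats.

**Previous results.** The main theorem of Agarwal and Procopiuc [2, Theorem 3.7] gives a cover of a planar set by $O(k\log k)$ strips of width at most $w^*$. The expected running time is

$$O\big(nk^2\log^3 n\,\log(k\log n)\big)\ \text{ if } k^2\log k\le n,\qquad O\big(n^{2/3}k^{8/3}\log^{14/3}n\big)\ \text{ otherwise.}\tag{1}$$

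(Their abstract states the second bound with $\log^4 n$.) They also obtain $O(k\log k)$ slabs of width $w^*$ in $\mathbb{R}^3$ in expected time $O(n^{3/2}k^{9/4}\operatorname{polylog} n)$, and $O(dk\log k)$ cylinders of diameter $8w^*$ in $\mathbb{R}^d$ in expected time $O(dnk^3\log^4 n)$.

Their proof has three layers. The first is a decision procedure for a guessed width, based on the reweighting method of Clarkson [7] and of Brönnimann and Goodrich [4]. The second speeds it up with point location and dynamic segment trees, and in $\mathbb{R}^3$ with simplex range searching. The third is a parametric search, adapted to a decision procedure whose answers need not be monotone.

We know of no simpler proof of these bounds. Other work gives different guarantees. There are $(1+\varepsilon)$-approximations with exactly $k$ lines when $k$ is fixed [3], including a recent linear-time one for two lines in the plane [6]. Feldman et al. [9] give a very simple bicriteria algorithm, but its number of flats grows with $\log n$. Faster versions of reweighting [1, 5] treat set-cover problems in which the covering objects are part of the input.

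**Our results.** We prove statements (i)–(iii) of the abstract, which imply all three results of [2]. The main point is that reweighting does not need a width. We sample some candidate lines, find the point $p$ *farthest* from the sample, and double the weight of every candidate that is closer to $p$ than the sample is. These candidates meet a disk that the sample misses, so they usually have little weight. Unless the sample is already good, they include every candidate that fits the cluster of $p$. A single run therefore solves the optimization problem, and the parametric search disappears. A single run is also fast enough when implemented by brute force, so the planar data structures and the case distinction in (1) disappear too.

Several ingredients are borrowed. From [2] we take the growing family of candidate lines through previously chosen points, the approximation of a cluster by flats through a prescribed point, the angular sorting of candidate planes, and the final cutting of wide strips into thin ones. The weight analysis is that of [4, 7]. Lemma 2.2 is the double-sampling argument of [12, 16]. Choosing a farthest point is familiar from $k$-center clustering [10], and solving a sample and then the points it misses is a device from [8, 11, 13]. What we add is the width-free update rule and its use together with these tools.

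Section 2 contains two lemmas, and Section 3 completes the proof of the planar theorem. Slabs are treated in Section 4 and cylinders in Section 5.

## 2 Preliminaries

We assume $1\le k<n$, since otherwise one flat through each point suffices. No general position is assumed. Logarithms are binary, and $\log k$ in an asymptotic bound stands for $\log 2k$. Arithmetic, square roots, and drawing a random $O(\log n)$-bit integer from a given range take unit time.

Let $\ell_{ab}$ be the line through $a$ and $b$; if $a=b$, it is the line through $a$ parallel to the first coordinate axis. For a set $M$ of lines or planes, put

$$\operatorname{dist}(p,M)=\min_{\ell\in M}\operatorname{dist}(p,\ell),\qquad \rho(M)=\max_{p\in S}\operatorname{dist}(p,M).$$

The only outside fact we use is that an arrangement of $u$ planes in $\mathbb{R}^3$ has $O(u^3)$ faces of all dimensions [14, Chapter 6]. Dually, halfspaces cut $O(u^3)$ subsets out of $u$ points in $\mathbb{R}^3$.

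**Lemma 2.1** *Let $P\subset\mathbb{R}^d$ be a finite set lying within distance $w/2$ of a line $\ell$, and let $a\in P$. There are $b_1,b_2\in P$ such that every point of $P$ is within distance $w$ of $\ell_{ab_1}$ or $\ell_{ab_2}$.*

**Proof:** Write $x'$ for the projection of $x$ onto $\ell$. Let $b_1,b_2$ be points of $P$ whose projections come first and last along $\ell$. For each $p\in P$ we have $p'=(1-\lambda)a'+\lambda b'$ for some $b\in\{b_1,b_2\}$ and $\lambda\in[0,1]$. Both $p$ and the point $(1-\lambda)a+\lambda b$ of $\ell_{ab}$ are within $w/2$ of $p'$. □

The next lemma says that a set of limited complexity that avoids a random sample is light on average.

**Lemma 2.2** *Let $\mu$ be a probability distribution on a finite set $L$. Assign a set $R(M)\subseteq L$ to every nonempty $M\subseteq L$ of size at most $u$. Suppose that every $X\subseteq L$ of size at most $2u$ has a family $\mathcal F(X)$ of at most $\Phi$ subsets with the following property:*

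$(\star)$ *For every such $M\subseteq X$, some member of $\mathcal F(X)$ contains $R(M)\cap X$ and is disjoint from $M$.*

*If $M$ is obtained by $u$ independent draws from $\mu$, then $\mathbf E[\mu(R(M))]\le(2+\log\Phi)/u$.*

**Proof:** Make $2u$ independent draws, forming a set $X$, and pick $u$ of the draws uniformly at random to form $M$. Let $Y$ count the unpicked draws that lie in $R(M)$. They are independent of $M$, so $\mathbf E[Y]=u\,\mathbf E[\mu(R(M))]$.

Now fix the $2u$ draws. If $Y\ge j$, then by $(\star)$ some member of $\mathcal F(X)$ contains at least $j$ draws and no picked draw. For any one member, this has probability at most $2^{-j}$. Hence $\mathbf E[Y]\le\sum_{j\ge1}\min\{1,\Phi2^{-j}\}\le 2+\log\Phi$. □

## 3 Approximating the $k$-Line-Center

**Overall algorithm.** Let $S\subset\mathbb{R}^2$. Put

$$m=\lceil c_0k\log 2k\rceil,\qquad t=\lceil 20\log n\rceil,$$

where $c_0$ is a sufficiently large constant. The algorithm, shown in Figure 1, maintains a set $A\subseteq S$ and the list $L$ of the lines $\ell_{ab}$ with $(a,b)\in A\times S$. Different pairs count as different members of $L$. Each member has a weight, which is $1$ when it enters $L$, and $wt(\cdot)$ denotes total weight.

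> PROCEDURE Cover$(S,k)$
>
> Let $A$ consist of one arbitrary point of $S$. Repeat the following *phase* until $kt$ phases have been successful.
>
> 1. Form $M$ by $m$ independent draws from $L$, with probabilities proportional to the weights.
> 2. Find the *pivot* $p$, the first point of $S$ with $\operatorname{dist}(p,M)=\rho(M)$.
> 3. Let $R=\{\ell\in L\mid\operatorname{dist}(p,\ell)<\rho(M)\}$.
> 4. If $wt(R)\le wt(L)/(4k)$, the phase is *successful*: double every weight in $R$, and then, if $p\notin A$, add $p$ to $A$ and its $n$ lines to $L$.
>
> Return the sample $M$ with the smallest $\rho(M)$ seen.

Figure 1. Reweighting at the farthest point.

**Correctness.** The following holds for every outcome of the random draws.

**Lemma 3.1** *Some successful phase has $\rho(M)\le w^*$.*

**Proof:** After $j$ successful phases we have $wt(L)\le|L|(1+1/(4k))^j$, by induction on $j$. Since $|L|\le n^2$, at the end

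$$wt(L)\le n^2e^{t/4}<n^2\,2^{3t/8}.\tag{2}$$

Suppose that $\rho(M)>w^*$ in all $kt$ successful phases. Each of them then doubles every line of $L$ within distance $w^*$ of its pivot.

One of the $k$ optimal strips, say $\sigma$, contains the pivots of at least $t$ successful phases. Let $a$ be the pivot of the first of these, and apply Lemma 2.1 to $P=S\cap\sigma$. The lines $\ell_{ab_1}$ and $\ell_{ab_2}$ belong to $L$ after that phase, and each of the at least $t-1$ later ones doubles at least one of them. So one of the two ends with weight at least $2^{(t-1)/2}$. By (2), $(t-1)/2<2\log n+3t/8$. Thus $t<16\log n+4\le20\log n$, a contradiction. □

**Running time.** We first show that few phases are wasted.

**Lemma 3.2** *Whatever happened before it, a phase is successful with probability at least $1/2$.*

**Proof:** Apply Lemma 2.2 with $u=m$, $\mu=wt(\cdot)/wt(L)$, and the set $R$ of Step 3. Let $\mathcal F(X)$ consist of the sets

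$$\{\ell\in X\mid\operatorname{dist}(x,\ell)<s\},\qquad x\in\mathbb{R}^2,\ s\in\mathbb{R}.\tag{3}$$

The choice $x=p$, $s=\rho(M)$ gives $(\star)$. Write $\operatorname{dist}(x,\ell)=|f_\ell(x)|$ with $f_\ell$ affine. The set (3) is determined by the face containing $(x,s)$ in the arrangement of the at most $4m$ planes $s=\pm f_\ell(x)$, $\ell\in X$. Hence $\Phi=O(m^3)$.

For large $c_0$, any bound $\Phi=O(m^4)$ gives $(2+\log\Phi)/m\le1/(8k)$. By Markov's inequality, $\mu(R)\le1/(4k)$ with probability at least $1/2$. □

The expected number of phases is therefore at most $2kt=O(k\log n)$. We always have $|L|\le n(kt+1)=O(nk\log n)$, and by (2) the weights are integers of $O(\log n)$ bits. Step 1 computes prefix sums of the weights and makes $m$ binary searches. Step 2 evaluates $nm$ distances. Steps 3 and 4 scan $L$. A phase thus takes $O(nk\log n)$ time.

Finally, for each line of the returned set $M$, output the two strips of width $\rho(M)$ that border it, one on each side. These at most $2m$ strips cover $S$, and $\rho(M)\le w^*$ by Lemma 3.1. We have proved the main theorem.

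**Theorem 3.3** *For any $n$ points in the plane and any $1\le k<n$, a cover by $O(k\log k)$ strips of width at most $w^*$ can be computed in $O(nk^2\log^2n)$ expected time.*

**Remark 3.4** This bound is within the first bound of (1). If $n<k^2\log k$, then $n^{1/3}<k^{2/3}\log^{1/3}n$, so it is $O(n^{2/3}k^{8/3}\log^{7/3}n)$. That is within the second bound, with either exponent of the logarithm.

## 4 Slab Covers in $\mathbb{R}^3$

Now let $S\subset\mathbb{R}^3$, and let $w^*$ be the least width of $k$ slabs covering $S$. With planes in place of lines, Cover takes near-quadratic time. We then obtain near-linear time by running it on two sets of about $\sqrt{nk}$ points. For $a,b,c\in S$, let $\pi_{abc}$ be a plane containing $\ell_{ab}$ and $c$, chosen by a fixed rule if there are several.

**Lemma 4.1** *Let $P\subseteq S$ lie in a slab of width $w$, and let $a\in P$. There are $b,c\in P$ such that all of $P$ is within distance $3w$ of $\pi_{abc}$.*

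**Proof:** Write $x'$ for the projection of $x$ onto the middle plane of the slab. Choose $b,c\in P$ to maximize the area of the triangle $a'b'c'$. By Cramer's rule, every $p\in P$ satisfies

$$p'=(1-\lambda-\nu)a'+\lambda b'+\nu c'\quad\text{with } |\lambda|,|\nu|\le1.$$

If all the projections are collinear, choose instead $b$ to maximize $\|b'-a'\|$ and $c=a$; then the same holds with $\nu=0$. The point $(1-\lambda-\nu)a+\lambda b+\nu c$ lies on $\pi_{abc}$ and is within $(3+1+1)w/2$ of $p'$. Since $\|p-p'\|\le w/2$, the lemma follows. □

**Lemma 4.2** *A cover of $S$ by at most $m$ slabs of width at most $6w^*$ can be computed in $O(n^2k\log^3n)$ expected time.*

**Proof:** Run Cover with $L$ the list of planes $\pi_{abc}$, $(a,b,c)\in A\times S\times S$. Now $|L|\le n^3$, so (2) holds with $n^3$ in place of $n^2$. Suppose that $\rho(M)>3w^*$ in every successful phase. The proof of Lemma 3.1, using Lemma 4.1, gives a plane that is doubled at least $t-1$ times. Then $t-1<3\log n+3t/8$, which is false. So the slabs of width $2\rho(M)$ centered on the returned planes form the required cover.

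Lemma 3.2 also carries over. For each $x\in\mathbb{R}^3$ the sets (3) are the at most $2m+1$ prefixes of the order of $X$ by distance from $x$. To count all these sets, note that they are determined by the faces of an arrangement of $4m$ hyperplanes $s=\pm f_\pi(x)$ in $\mathbb{R}^4$. Each such hyperplane, when inserted, creates $O(m^3)$ faces, by the bound for $\mathbb{R}^3$. Hence $\Phi=O(m^4)$.

For the running time, group $L$ into at most $n^2$ *pencils*, one for each pair $(a,b)\in A\times S$. Sort the $n$ planes of a pencil by their angle $\theta\in[0,\pi)$ around $\ell_{ab}$. Store them in the leaves of a static balanced binary tree whose nodes hold subtree weights.

The distance from $p$ to the plane at angle $\theta$ is $\operatorname{dist}(p,\ell_{ab})\,|\sin(\theta-\theta_p)|$, where $\theta_p$ is the angle of $\pi_{abp}$. So $R$ meets each pencil in at most two intervals, and we can find and weigh these in $O(\log n)$ time. Given prefix sums of the pencil weights, a draw also takes $O(\log n)$ time. Step 2 and the construction of the $n$ pencils of a new pivot take $O(n^2\log n)$ time. Apart from the doublings, a phase therefore costs $O(n^2\log n)$.

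We double weights one at a time, at a cost of $O(\log n)$ each. All weights remain $n^{O(1)}$, so each of the $O(n^2k\log n)$ planes is doubled $O(\log n)$ times in the entire run. The total is $O(n^2k\log^3n)$. □

**Covering a sample first.** Draw $g=\lceil\sqrt{nk}\,\log n\rceil$ points of $S$ uniformly and independently, forming a set $Q$. Cover $Q$ using Lemma 4.2, and let $U\subseteq S$ be the set of points that this cover misses. (A set of at most $k$ points is simply covered by planes.)

To bound $|U|$, apply Lemma 2.2 with $L=S$, $u=g$, and the uniform distribution. Let $R(Q)$ be a largest set of the form $S\setminus W$, where $W\supseteq Q$ is a union of at most $m$ slabs; thus $|U|\le|R(Q)|$. Let $\mathcal F(X)$ consist of the sets $X\setminus W$, over all unions $W$ of at most $m$ slabs. Then $(\star)$ holds. Each $W$ is determined by at most $2m$ halfspaces, so $\Phi=g^{O(m)}$. Therefore

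$$\mathbf E[|U|]=O\Big(\frac{nm\log g}{g}\Big)=O\Big(\frac{nk\log^2n}{g}\Big)=O(g).$$

We repeat the experiment until $|U|\le c_1g$. For a suitable constant $c_1$, this takes at most two trials in expectation. We then cover $U$ using Lemma 4.2.

The optimal widths for $Q$ and $U$ are at most $w^*$, because both are subsets of $S$. So we have covered $S$ by at most $2m$ slabs of width at most $6w^*$, and we cut each into six equal parallel slabs. Each use of Lemma 4.2 takes $O(g^2k\log^3n)$ expected time, and finding $U$ takes $O(nm)$ time.

**Theorem 4.3** *For any $n$ points in $\mathbb{R}^3$ and any $1\le k<n$, a cover by $O(k\log k)$ slabs of width at most $w^*$ can be computed in $O(nk^2\log^5n)$ expected time.*

## 5 Cylinders in Higher Dimensions

A *cylinder of diameter $w$* is the set of points within distance $w/2$ of a line. Let $S\subset\mathbb{R}^d$, and let $w^*$ be the least diameter of $k$ cylinders covering $S$. We run Cover on lines, changing only Step 3, to

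$$R=\{\ell\in L\mid\operatorname{dist}(p,\ell)<\rho(M)/3\}.$$

If $\rho(M)>3w^*$, then $R$ contains every line of $L$ within distance $w^*$ of $p$. Lemma 2.1 holds in every dimension, so the proof of Lemma 3.1 shows that the returned set has $\rho(M)\le3w^*$. The factor $3$ is what keeps the sample size independent of $d$.

**Lemma 5.1** *In every dimension, a phase of the modified procedure is successful with probability at least $1/2$, whatever happened before it.*

**Proof:** Let $\mathcal F(X)$ consist of the sets (3) in which $x$ lies *on a line of $X$*. We check $(\star)$. If $R\cap X$ is empty, take $s=0$. Otherwise, some line of $X$ contains a point $x$ with $\|x-p\|<\rho(M)/3$. By the triangle inequality, the lines of $R$ are at distance less than $2\rho(M)/3$ from $x$, and the lines of $M$ are at distance more than $2\rho(M)/3$. So take $s=2\rho(M)/3$.

As $x$ moves along a fixed line, each $\operatorname{dist}(x,\ell)^2$ is a polynomial of degree at most two in the position of $x$. Two different such polynomials agree at no more than two positions. Hence the lines of $X$ appear in only $O(m^2)$ orders by distance from $x$, ties included, and each set (3) is a prefix of one of these orders. There are at most $2m+1$ prefixes per order and at most $2m$ lines along which to move. So $\Phi=O(m^4)$, and we finish as in Lemma 3.2. □

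A distance now takes $O(d)$ time to evaluate, and the rest of the analysis in Section 3 is unchanged. We output the cylinders of diameter $2\rho(M)$ around the lines of $M$.

**Theorem 5.2** *For any $n$ points in $\mathbb{R}^d$ and any $1\le k<n$, a cover by $O(k\log k)$ cylinders of diameter at most $6w^*$ can be computed in $O(dnk^2\log^2n)$ expected time. The implied constants do not depend on $d$.*

## 6 Conclusions

Letting the sample supply its own radius turns reweighting from a decision procedure into an optimization algorithm. This yields the three main results of [2], with near-linear dependence on $n$ in each. We have not treated the further extension in [2] to slabs with prescribed normals. We do not know whether the number of strips in Theorem 3.3 can be reduced to $O(k)$ in polynomial time.
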